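# Multipreference Entailment in DLs: Decidability and a Complete Closure for Regular Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multipreference closure of Giordano and Gliozzi only approximates the semantics it was designed for, that of the minimal canonical S-enriched models of an $\mathcal{ALC}$ knowledge base with typicality. We give a closure which is both sound and complete for this semantics on *regular* knowledge bases. These include all satisfiable knowledge bases whose typicality inclusions have distinct right-hand sides. On regular knowledge bases entailment is ExpTime-complete, and it is PSpace-complete in the absence of roles. For arbitrary knowledge bases we prove that it is decidable.

## 1 Introduction

Preferential extensions of Description Logics (DLs) allow an ontology to state properties which admit exceptions. Their basic inference mechanism is the rational closure [16, 4, 11], under which a class that is exceptional in one respect loses all the defeasible properties of its superclasses.

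Giordano and Gliozzi [7], building on [12], address this problem with *S-enriched models*. These have one preference relation for each aspect, that is, for each right-hand side of a typicality inclusion. The main result of [7] is that a syntactic construction, the *MP-closure*, is sound for entailment in minimal canonical S-enriched models. The construction is not complete, as the following knowledge base illustrates:

> *Typical birds fly. Typical birds sing.*
> *Typical birds build nests. Typical birds migrate.*
> *Penguins are birds, and typically they do not fly.*
> *Migrating penguins neither sing nor build nests.*

The MP-closure does not choose between the penguins that migrate and those that sing and build nests. The semantics, as we will see, concludes that typical penguins sing.

The obstacle to completeness is a circularity. The global preference of a model depends on the specificity of the inclusions, and specificity is measured by the global preference itself. The MP-closure avoids the circle by taking specificity from the rational closure. Later work characterizes the MP-closure by a different semantics, which does the same [9, 10]. To our knowledge, no decision procedure has been given for the S-enriched semantics.

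In this paper we keep the semantics of [7] and strengthen the closure. We call a knowledge base *regular* if it has a canonical S-enriched model in which each indexed relation has the two-level form described in [7]. Every satisfiable knowledge base with *separated aspects*, that is, with pairwise distinct right-hand sides, turns out to be regular. Our results are the following.

- For regular knowledge bases, the new closure is sound and complete (Theorem 2).
- For regular knowledge bases, minimal entailment is ExpTime-complete. Without roles it is PSpace-complete, whereas the MP-closure is then in $\Pi^p_2$ (Theorem 3).
- For all knowledge bases, minimal entailment is decidable (Theorem 4). Outside the regular class we obtain no elementary complexity bound.

For separated aspects we recover the soundness theorem of [7] as a corollary. When aspects are shared that theorem can fail, even on a regular knowledge base, where our closure remains exact (Example 3).

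Section 2 recalls the semantics, and Section 3 describes its minimal models by finite rankings. Section 4 develops the closure and compares it with earlier ones. Sections 5 and 6 deal with complexity and with shared aspects. Sections 7 and 8 discuss related work and open problems.

## 2 The Rational Closure and the S-enriched Semantics

We follow [11, 7]. By *concept* we mean an $\mathcal{ALC}$ concept, over an infinite supply of concept names. A knowledge base $K$ consists of an ABox, strict inclusions $C\sqsubseteq D$, and typicality inclusions
$$d_i:\quad \mathbf T(C_i)\sqsubseteq A_i\qquad(i=1,\dots,n).$$
We call $C_i$ the *antecedent* and $A_i$ the *aspect* of $d_i$. The instances of $C_i\sqcap\neg A_i$ *violate* $d_i$.

A *preference relation* is an irreflexive, transitive, modular and well-founded relation. It is determined by its rank function, which maps each element to its height, an ordinal. A *ranked model* $\mathcal M=\langle\Delta,<,I\rangle$ of $K$ is an $\mathcal{ALC}$ interpretation with a preference relation $<$ such that:

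**(1)** the ABox and the strict inclusions are satisfied;

**(2)** $\min_<(C_i^I)\subseteq A_i^I$ for all $i$.

In general $\mathbf T(C)^I=\min_<(C^I)$. We write $k_{\mathcal M}(x)$ for the rank of $x$, and $k_{\mathcal M}(C)$ for the least rank of an instance of $C$. Entailment in ranked models is written $\models$, and is in ExpTime [11]. An unsatisfiable $K$ entails everything, so from now on $K$ is satisfiable.

A concept $C$ is *consistent* if $K\not\models C\sqsubseteq\bot$. A model is *canonical* if every consistent concept has an instance in it. To obtain one, take the disjoint union of one model for each consistent concept, keep the ranks, and interpret the individual names in a single component.

A concept $C$ is *exceptional* for a TBox $E$ if $E\models\mathbf T(\top)\sqsubseteq\neg C$. Let $E_0$ be the TBox of $K$. Let $E_{h+1}$ consist of the strict inclusions and of those $d_i\in E_h$ whose antecedent is exceptional for $E_h$. Then $\mathit{rank}(C)$ is the least $h$ such that $C$ is not exceptional for $E_h$, or $\infty$ if there is none. A concept has finite rank if and only if it is consistent [11]. The rank of $d_i$ is $\rho(i)=\mathit{rank}(C_i)$. The rational closure contains $\mathbf T(B)\sqsubseteq D$ when $\mathit{rank}(B)<\mathit{rank}(B\sqcap\neg D)$ or $\mathit{rank}(B)=\infty$.

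**Definition 1 (S-enriched models [7]).** An *S-enriched model* of $K$ is a ranked model with an additional *indexed* preference relation $<_A$ for each aspect $A$, such that:

**(3)** $\min_{<_{A_i}}(C_i^I)\subseteq A_i^I$ for all $i$;

**(a)** $x<y$ whenever $x<_Ay$ for some aspect $A$ and $y<_{A'}x$ for no aspect $A'$;

**(4)** $x<y$ whenever both of the following hold:

- there is an $i$ with $x<_{A_i}y$ and $y\in C_i^I$;
- for each $j$ with $y<_{A_j}x$ and $x\in C_j^I$, there is an $l$ with $x<_{A_l}y$, $y\in C_l^I$ and $k_{\mathcal M}(C_j)<k_{\mathcal M}(C_l)$.

A ranked model becomes S-enriched if every $<_A$ is taken to be $<$. Hence consistency and canonicity mean the same in both semantics [7, Theorem 2].

**Definition 2 (Minimal entailment [7]).** Let $\mathcal M,\mathcal M'$ be S-enriched models of $K$ with the same $\Delta$ and $I$. We write $\mathcal M'\prec_{asp}\mathcal M$ if no indexed rank of any element is larger in $\mathcal M'$ than in $\mathcal M$, and some indexed rank is smaller. We define $\prec_{glob}$ in the same way from the ranks for $<$. Then $\mathcal M'\prec\mathcal M$ means that
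$$\mathcal M'\prec_{asp}\mathcal M,\qquad\text{or}\qquad \mathcal M\not\prec_{asp}\mathcal M'\ \text{ and }\ \mathcal M'\prec_{glob}\mathcal M .$$
A model $\mathcal M$ is *minimal* if there is no $\mathcal M'\prec\mathcal M$. We write $K\models^{min}F$ if the inclusion $F$ holds in all minimal canonical S-enriched models of $K$.

It suffices to consider queries $\mathbf T(B)\sqsubseteq D$, since $C\sqsubseteq D$ is equivalent to $\mathbf T(C\sqcap\neg D)\sqsubseteq\bot$.

Finally, we recall the MP-closure. For a set $S$ of typicality inclusions, $\tilde S$ is the conjunction of the concepts $\neg C_i\sqcup A_i$ with $d_i\in S$, and $S_h$ is the set of members of $S$ of rank $h$. A set $S'$ is *preferred* to $S$ if, for some finite $h$, we have $S_h\subsetneq S'_h$ and $S_j=S'_j$ for all finite $j>h$.

Let $B$ have finite rank $k$. The set $S$ is *compatible* with $B$ if $E_k\not\models\mathbf T(\top)\sqcap\tilde S\sqsubseteq\neg B$. The query $\mathbf T(B)\sqsubseteq D$ *follows from the MP-closure* if $E_k\models\mathbf T(\top)\sqcap\tilde S\sqsubseteq\neg B\sqcup D$ for every compatible $S$ to which no compatible set is preferred.

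## 3 Minimal S-enriched models and admissible rankings

In [7] the indexed relations of a minimal model are described as having two levels. We will see that this can fail when aspects are shared, so we make the property explicit.

**Definition 3 (Regular knowledge bases).** An S-enriched model is *two-level* if $x<_Ay$ holds exactly when $y$ violates some inclusion with aspect $A$ and $x$ violates none. The knowledge base $K$ is *regular* if it has a canonical two-level model. It has *separated aspects* if $A_1,\dots,A_n$ are syntactically distinct.

Aspects can always be separated by padding them with conjuncts $\top$. This amounts to giving each inclusion its own indexed relation. It changes neither the rational closure nor the MP-closure, although it may change $\models^{min}$.

The *profile* of an element $x$ is the pair $p=(P_p,V_p)$, where
$$P_p=\{i: x\in C_i^I\},\qquad V_p=\{i: x\text{ violates }d_i\}.$$
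Having profile $p$ is expressed by a concept $\hat p$. It is the conjunction, over all $i$, of the appropriate one of $\neg C_i$, $C_i\sqcap A_i$ and $C_i\sqcap\neg A_i$.

Let $\Omega(B)$ be the set of profiles $p$ such that $\hat p\sqcap B$ is consistent. In a canonical model these are exactly the profiles of the instances of $B$. Put $\Omega=\Omega(\top)$, so that $|\Omega|\le3^n$. Let $J$ be the set of indices $i$ such that $C_i$ is consistent.

For $p,q\in\Omega$ let
$$W(p,q)=\{i\in V_p : A_i\ne A_j\text{ for all }j\in V_q\}.$$
With separated aspects, $W(p,q)=V_p\setminus V_q$. Given $\pi:J\to\mathbb N$, and with $\max\emptyset=-1$, we define
$$p\lhd_\pi q\quad\text{iff}\quad\max_{i\in W(p,q)}\pi(i)<\max_{i\in W(q,p)}\pi(i).$$
This relation depends only on how $\pi$ orders $J$.

**Definition 4 (Admissible rankings).** A *ranking* is a map $\lambda:\Omega\to\mathbb N$. For consistent $B$ we let $\lambda(B)=\min\{\lambda(p):p\in\Omega(B)\}$. We write $\lhd_\lambda$ for $\lhd_\pi$ with $\pi(i)=\lambda(C_i)$. The ranking is *admissible* if:

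**(R1)** $\lambda(C_i)<\lambda(p)$ whenever $i\in V_p$;

**(R2)** $\lambda(p)<\lambda(q)$ whenever $p\lhd_\lambda q$.

A *minimal ranking* is an admissible ranking which is pointwise minimal among the admissible ones.

Every admissible ranking lies above a minimal one. Renumbering the values of a ranking as $0,1,2,\dots$ preserves admissibility, so the values of a minimal ranking form an initial segment of $\mathbb N$.

Let $\Delta$ and $I$ come from a canonical ranked model. We denote by $\mathcal M_\lambda$ the structure on $\Delta,I$ which has the two-level indexed relations, and whose global relation compares elements by the $\lambda$-values of their profiles.

**Theorem 1.** *$K$ is regular if and only if it has an admissible ranking. If $K$ is regular, its minimal canonical S-enriched models are exactly the structures $\mathcal M_\lambda$ with $\lambda$ a minimal ranking.*

*Proof.* Suppose that the indexed relations are two-level, and let $x,y$ have profiles $p,q$. An element violating an inclusion with aspect $A_i$ lies outside $A_i^I$. Therefore
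$$x<_{A_i}y\ \text{ and }\ y\in C_i^I\qquad\text{iff}\qquad i\in W(q,p).$$
So the premise of (4) says that $p\lhd_\pi q$, where $\pi$ orders the antecedents by their global ranks. The premise of (a) implies $W(p,q)=\emptyset\ne W(q,p)$. Hence (a) follows from (4), as in [7, Proposition 1].

*From rankings to models.* Let $\lambda$ be admissible. Condition (1) and canonicity hold in $\mathcal M_\lambda$, because they depend only on $\Delta$ and $I$. By canonicity, the global ranks of the antecedents are ordered like the numbers $\lambda(C_i)$. Thus (R1) gives (2), and (R2) gives (4) and (a). If $x$ violates $d_i$, then (2) provides some $y\in(C_i\sqcap A_i)^I$. This $y$ violates no inclusion with aspect $A_i$, so $y<_{A_i}x$, which gives (3).

Hence $\mathcal M_\lambda$ is a canonical two-level model. If $\lambda$ is minimal, the global rank of each element is the $\lambda$-value of its profile.

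*From models to rankings.* Let $\mathcal M$ be a canonical two-level model. Assign to each $p\in\Omega$ the least global rank of an element with profile $p$, and renumber these finitely many values as $0,1,2,\dots$. The resulting ranking $\lambda_{\mathcal M}$ orders the antecedents as $k_{\mathcal M}$ does. Applying (2) and (4) to elements which attain these least ranks gives (R1) and (R2). Moreover, $\lambda_{\mathcal M}(p)\le k_{\mathcal M}(x)$ for every $x$ with profile $p$. The first claim follows.

*Minimality.* By (3), in any S-enriched model an element violating $d_i$ has positive rank for $<_{A_i}$. Therefore a two-level model is $\prec_{asp}$-below every model on the same $\Delta,I$ which is not two-level.

Let $K$ be regular and let $\mathcal M$ be minimal and canonical. As an admissible ranking exists, there is a two-level model with the same $\Delta,I$. So $\mathcal M$ is two-level. Choose a minimal ranking $\lambda\le\lambda_{\mathcal M}$. Then $\mathcal M_\lambda$ has the same indexed relations as $\mathcal M$ and no larger global ranks. By minimality, $\mathcal M=\mathcal M_\lambda$.

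Conversely, let $\lambda$ be minimal and suppose that $\mathcal M'\prec\mathcal M_\lambda$. The model $\mathcal M'$ is two-level, since $\mathcal M_\lambda\prec_{asp}\mathcal M'$ would exclude both cases of Definition 2. Hence $\mathcal M'\prec_{glob}\mathcal M_\lambda$. Then $\lambda_{\mathcal M'}\le\lambda$ and $\lambda_{\mathcal M'}\ne\lambda$, a contradiction. ∎

Condition (R2) refers to $\lambda$ on both sides. With separated aspects it can nevertheless always be met.

**Proposition 1.** *Every satisfiable knowledge base with separated aspects is regular.*

*Proof.* We list $\Omega$ as $p_0,p_1,\dots$. At step $r$, let $O=\bigcup_{s<r}P_{p_s}$. For $i\in O$, let $t_i$ be the least $s$ with $i\in P_{p_s}$. An unlisted profile $p$ is *eligible* if $V_p\subseteq O$.

An eligible profile exists as long as some profile is unlisted. Indeed, in a canonical ranked model take $x$ minimal among the elements with unlisted profiles. If $x$ violates $d_i$, some instance of $C_i$ lies below $x$. Its profile is listed, so $i\in O$.

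Let $p_r$ be an eligible profile of least weight $\sum_{i\in V_p}(n+1)^{t_i}$, and put $\lambda(p_r)=r$. Then $\lambda(C_i)=t_i$, and (R1) holds by eligibility.

For (R2), suppose that $p\lhd_\lambda p_r$ and that $p$ is unlisted at step $r$. There is $l\in V_{p_r}\setminus V_p$ such that $t_i<t_l<r$ for all $i\in V_p\setminus V_{p_r}$. So $p$ is eligible at step $r$. Its weight is smaller than that of $p_r$, because $n(n+1)^{t_l-1}<(n+1)^{t_l}$. This contradicts the choice of $p_r$. ∎

## 4 The complete multipreference closure

We now compute the minimal rankings. The idea is to fix in advance how the antecedents will be ordered. For each such order there is at most one candidate ranking, and it can be built layer by layer.

A *priority* is a map $\pi$ from $J$ onto a set $\{0,\dots,m-1\}$. We call $\pi^{-1}(h)$ its *class* $h$. There are at most $n^n$ priorities. A ranking $\lambda$ *induces* the priority $\pi$ for which $\pi(i)\le\pi(j)$ iff $\lambda(C_i)\le\lambda(C_j)$.

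**Definition 5 (Layering).** Given a priority $\pi$, start with no profile placed and with a counter $h=0$. At stage $r=0,1,\dots$, an unplaced profile $p$ is *ready* if:

- every $q\lhd_\pi p$ has been placed at an earlier stage;
- $\pi(i)<h$ for all $i\in V_p$, and $\pi(i)\le h$ for all $i\in P_p$.

One of two rules is then applied.

1. If $h<m$ and every $i$ in class $h$ belongs to $P_p$ for some ready $p$, place all ready profiles and increase $h$ by one. We say that the class is *opened* at this stage.
2. Otherwise, place the ready profiles $p$ such that $\pi(i)<h$ for all $i\in P_p$.

The layering *succeeds* when all profiles are placed, and *fails* if before that some stage places nothing. On success, $\kappa_\pi(p)$ is the stage at which $p$ is placed.

Rule 2 holds profiles back until all the antecedents of a class can receive their first instances together.

**Lemma 1.** *The layering for $\pi$ succeeds if and only if some admissible ranking induces $\pi$. In that case $\kappa_\pi$ is the pointwise least such ranking.*

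*Proof.* Suppose that the layering succeeds. A profile with $i\in P_p$ is never placed before class $\pi(i)$ is opened, and one such profile is placed at that stage. So every class is opened, $\kappa_\pi(C_i)$ is the stage at which class $\pi(i)$ is opened, and $\kappa_\pi$ induces $\pi$. Readiness then gives (R1) and (R2).

Now let $\lambda$ be admissible and induce $\pi$. Let $t_h$ be the common value of $\lambda(C_i)$ on class $h$, so that $t_0<\dots<t_{m-1}$. Let the stages run on regardless of failure. We prove by induction on $r$ that, before stage $r$, every $p$ with $\lambda(p)<r$ has been placed and every class $g$ with $t_g<r$ has been opened.

This is trivial for $r=0$. Assume it for $r$, and let $h$ be the counter at stage $r$. If $h<m$, then $t_h\ge r$. Consider an unplaced $p$ with $\lambda(p)=r$.

- By (R2), all $q\lhd_\pi p$ have been placed.
- If $i\in V_p$, then $t_{\pi(i)}<r$ by (R1), so $\pi(i)<h$.
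- If $i\in P_p$, then $t_{\pi(i)}\le r$. So either $\pi(i)<h$, or $\pi(i)=h$ and $t_h=r$.

Thus $p$ is ready. Unless $h<m$ and $t_h=r$, it is placed by either rule, and no further class needs to be opened.

Suppose that $h<m$ and $t_h=r$. Each $i$ in class $h$ belongs to $P_q$ for some $q$ with $\lambda(q)=r$. This $q$ is unplaced, since the class is not yet open, and so it is ready. Hence rule 1 applies, opens class $h$ and places all ready profiles. This completes the induction.

So every $p$ is placed by stage $\lambda(p)$. A stage which places nothing leaves the state unchanged forever, so no failure occurs, and $\kappa_\pi\le\lambda$. ∎

**Definition 6 (CMP-closure).** The *preferred rankings* of $K$ are the pointwise minimal ones among the $\kappa_\pi$ produced by successful layerings. A query $\mathbf T(B)\sqsubseteq D$ *follows from the complete multipreference closure* (CMP-closure) of $K$ if
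$$K\models\hat p\sqcap B\sqsubseteq D$$
for every preferred ranking $\kappa$ and every $p\in\Omega(B)$ with $\kappa(p)=\kappa(B)$.

**Theorem 2 (Soundness and completeness).** *$K$ is regular if and only if some layering succeeds. If $K$ is regular, and in particular if it has separated aspects, then it has a minimal canonical S-enriched model, and*
$$K\models^{min}\mathbf T(B)\sqsubseteq D\quad\text{iff}\quad\mathbf T(B)\sqsubseteq D\text{ follows from the CMP-closure of }K.$$

*Proof.* The first claim follows from Theorem 1 and Lemma 1. By Lemma 1, each $\kappa_\pi$ is admissible, and each admissible ranking lies above some $\kappa_\pi$. So the preferred rankings are exactly the minimal rankings.

Let $K$ be regular. By Theorem 1, its minimal canonical models are the $\mathcal M_\kappa$ with $\kappa$ preferred. Every preferred $\kappa$ gives such a model, because canonical ranked models exist. The typical instances of $B$ in $\mathcal M_\kappa$ are those whose profile $p$ satisfies $\kappa(p)=\kappa(B)$. By canonicity, one of them lies outside $D$ exactly when $\hat p\sqcap B\sqcap\neg D$ is consistent for such a $p$. ∎

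The comparison between priorities is needed, since there may be several preferred rankings. We specify examples by listing their profiles. To realize a list, take distinct concept names $C_i,A_i$ and the strict inclusion $\top\sqsubseteq\bigsqcup_p\hat p$, where $p$ ranges over the list. If some ranking of the list satisfies (R1), it gives a ranked model with one element for each profile, so $\Omega$ is the given list.

*Example 1.* Let $n=5$, and take the six profiles below, with $\{1,2,3\}\subseteq P_p$ for all of them. By (R1), every admissible ranking puts $o$ strictly below the others, so it induces a priority whose class $0$ is $\{1,2,3\}$. The last three rows give $\kappa_\pi$ for the three such priorities.

| | $o$ | $u$ | $w$ | $v$ | $x$ | $y$ |
|---|---|---|---|---|---|---|
| $V_p$ | $\emptyset$ | $\{3\}$ | $\{1\}$ | $\{1,2\}$ | $\{4\}$ | $\{5\}$ |
| $P_p\setminus\{1,2,3\}$ | $\emptyset$ | $\{4\}$ | $\emptyset$ | $\{5\}$ | $\{4\}$ | $\{5\}$ |
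| $\pi(4)<\pi(5)$ | 0 | 1 | 1 | 2 | 3 | 4 |
| $\pi(4)=\pi(5)$ | 0 | 2 | 1 | 2 | 3 | 3 |
| $\pi(4)>\pi(5)$ | 0 | 3 | 1 | 2 | 5 | 4 |

The first two rankings are preferred. In the second, delaying $u$ makes $d_4$ and $d_5$ equally specific, which allows $y$ to be lower.

Let $B=\hat u\sqcup\hat w\sqcup\hat v$. Then $\mathbf T(B)\sqsubseteq\neg\hat v$ is minimally entailed, while neither $\mathbf T(B)\sqsubseteq\hat w$ nor $\mathbf T(B\sqcap\neg\hat w)\sqsubseteq\neg\hat v$ is. So $\models^{min}$ violates Rational Monotonicity, and no closure defined by a single ranked model can be both sound and complete. □

In fact, the bound $2^{O(n\log n)}$ on the number of preferred rankings is optimal up to the constant in the exponent.

**Proposition 2.** *For every $k\ge1$, some knowledge base with separated aspects and $4k+1$ typicality inclusions has at least $k^k$ preferred rankings.*

*Proof.* Use the indices $b$ and $a_i,e_i,f_i,g_i$ for $1\le i\le k$. Every $P_p$ contains $V_p$ and $b,a_1,\dots,a_k$. Put $N=k+1$. The table lists the profiles, for $1\le i,j\le k$, and defines a ranking $\lambda_t$ for each $t\in\{1,\dots,k\}^k$.

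| $p$ | $V_p$ | other members of $P_p$ | $\lambda_t(p)$ |
|---|---|---|---|
| $w_0$ | none | none | $0$ |
| $w_j$ | $a_1,\dots,a_j$ | $f_j$ | $j$ |
| $u_i$ | $b$ | $e_i$ | $t_i$ |
| $s$ | $a_1,\dots,a_k,b$ | $g_1,\dots,g_k$ | $N$ |
| $x_i$ | $g_i,e_i$ | none | $N+t_i$ |
| $x'_i$ | $g_i,e_i,b$ | none | $N+t_i+1$ |
| $y_{ij}$ | $g_i,f_j$ | none | $N+j$ if $j\le t_i$, otherwise $N+j+1$ |

The antecedents of $b,a_j,f_j,e_i,g_i$ have the values $0,0,j,t_i,N$ respectively, so (R1) holds.

Within the first four rows, $\lhd_{\lambda_t}$ is proper inclusion of the sets $V_p$, and these profiles precede all those in the last three rows. In the last three rows, profiles with different $i$ are incomparable. For equal $i$, the relations are:

- $x_i\lhd x'_i$, and $y_{ij}\lhd y_{ij'}$ for $j<j'$;
- $y_{ij}\lhd x_i,x'_i$ for $j<t_i$, and $x_i,x'_i\lhd y_{ij}$ for $j>t_i$.

The ranking $\lambda_t$ respects all of these, so it is admissible.

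Let $\lambda\le\lambda_t$ be a minimal ranking. The chain $w_0\lhd_\lambda\dots\lhd_\lambda w_k\lhd_\lambda s$ forces $\lambda$ to agree with $\lambda_t$ on its members. Put $t'_i=\lambda(u_i)$, so that $1\le t'_i\le t_i$. By (R1), the antecedents of $f_j,e_i,g_i$ have the $\lambda$-values $j,t'_i,N$.

Suppose that $t'_i<t_i$. In the $\lhd_\lambda$-chain $s,y_{i1},\dots,y_{it_i}$ we can then replace $y_{it'_i}$ by the two profiles $x_i,x'_i$. This gives $\lambda(y_{it_i})\ge N+t_i+1>\lambda_t(y_{it_i})$, which is impossible. Hence $t'=t$, and different vectors $t$ give different minimal rankings. ∎

### 4.1 Comparisons with the MP-closure and with the lexicographic closure

Let $z(p)=1+\max\{\rho(i):i\in V_p\}$, so that $z(p)=0$ when $V_p=\emptyset$. The next lemma is Pearl's description of the Z-ranking [18], stated for profiles.

**Lemma 2.** *For every consistent $B$, $\mathit{rank}(B)=\min\{z(p):p\in\Omega(B)\}$.*

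*Proof.* An element with profile $p$ violates no inclusion of $E_h$ exactly when $z(p)\le h$. If $h=\mathit{rank}(B)$, some model of $E_h$ has an instance of $B$ of rank $0$. Its profile $p$ has $z(p)\le h$. Also $\hat p\sqcap B$ has finite rank, so $p\in\Omega(B)$.

Conversely, let $p\in\Omega(B)$. Take a model of $K$ with an instance of $\hat p\sqcap B$, and move this instance to rank $0$. The result is a model of $E_{z(p)}$, so $\mathit{rank}(B)\le z(p)$. ∎

The following induction is that of [7, Theorem 3], applied to all admissible rankings.

**Lemma 3.** *Let $K$ have separated aspects and let $\lambda$ be admissible. Then $z(p)<z(q)$ implies $\lambda(p)<\lambda(q)$. Consequently, for $i,j\in J$, $\rho(i)<\rho(j)$ implies $\lambda(C_i)<\lambda(C_j)$.*

*Proof.* We use induction on $z(p)$. Choose $l\in V_q$ with $\rho(l)=z(q)-1\ge z(p)$. Then $l\notin V_p$.

Let $i\in V_p$. By Lemma 2, some $p'\in\Omega(C_i)$ has $z(p')=\rho(i)<z(p)$, while every $q'\in\Omega(C_l)$ has $z(q')\ge z(p)$. The induction hypothesis gives $\lambda(C_i)<\lambda(C_l)$. So $p\lhd_\lambda q$, and (R2) applies. The second claim follows from the first by Lemma 2. ∎

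**Corollary 1.** *If $K$ has separated aspects, every query which follows from the MP-closure follows from the CMP-closure.*

*Proof.* Suppose that $\mathbf T(B)\sqsubseteq D$ follows from the MP-closure but not from the CMP-closure. Take a preferred $\kappa$ and $p\in\Omega(B\sqcap\neg D)$ with $\kappa(p)=\kappa(B)$. By Lemmas 2 and 3, $z(p)=k$, where $k=\mathit{rank}(B)$.

Let $S=\{d_i:i\notin V_p\}$. By Lemma 2, $\tilde S\sqcap B\sqcap\neg D$ is not exceptional for $E_k$. So $S$ is compatible with $B$ and does not support the query. Hence some compatible $S'$ is preferred to $S$, say at rank $h$.

The concept $\tilde S'\sqcap B$ has finite rank, so there is $q\in\Omega(\tilde S'\sqcap B)$. Some index in $V_p\setminus V_q$ has rank $h$, and all indices in $V_q\setminus V_p$ have smaller rank. By Lemma 3, $q\lhd_\kappa p$. This contradicts $\kappa(p)=\kappa(B)$. ∎

With separated aspects, $\lhd_\rho$ is the order underlying the MP-closure [9, 10]. Let $\mathit{ht}(p)$ be the greatest number of steps in a $\lhd_\rho$-chain ending at $p$. In the propositional case, this ranking defines the rational extension of the MP-closure studied in [10].

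**Proposition 3.** *Let $K$ have separated aspects, and suppose that inclusions of the same finite rank have the same antecedent. Then $\mathit{ht}$ is the only preferred ranking.*

*Proof.* By Lemma 3, $\lhd_\lambda$ equals $\lhd_\rho$ for every admissible $\lambda$. Such a $\lambda$ exists, so $\lhd_\rho$ is acyclic. By (R2), $\mathit{ht}$ lies below every admissible ranking. It remains to show that $\mathit{ht}$ is admissible.

If $z(p)<z(q)$, then $p\lhd_\rho q$. For $i\in J$, choose $p\in\Omega(C_i)$ with $z(p)=\rho(i)$. This $p$ precedes every $q$ with $i\in V_q$, which gives (R1). It also precedes all of $\Omega(C_j)$ when $\rho(i)<\rho(j)$. So $\lhd_{\mathit{ht}}$ equals $\lhd_\rho$, which gives (R2). ∎

*Example 2.* In the knowledge base of the Introduction, $\mathit{Bird}$ has rank $0$ and $\mathit{Penguin}$ has rank $1$, so Proposition 3 applies. Every subset of the four inclusions about birds is the violation set of some bird. Hence a profile violating only such inclusions has height $|V_p|$, and flying penguins are higher than all these profiles.

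A non-flying penguin which sings and builds nests has height $2$, and every other penguin has height at least $3$. So $K\models^{min}\mathbf T(\mathit{Penguin})\sqsubseteq\mathit{Sing}$. This does not follow from the MP-closure, because the inclusions with aspects $\neg\mathit{Fly}$ and $\mathit{Migrate}$ form a maximal compatible set.

This knowledge base is essentially Example 6 of [7], where the semantics is said to agree with the MP-closure. The modularity of $<$ makes them differ. □

The inclusion in Corollary 1 can therefore be strict. On the other hand, neither the lexicographic closure [15] nor the rational extension of the MP-closure is sound for $\models^{min}$. In Example 1 both put $u$ below $v$ and accept $\mathbf T(\hat u\sqcup\hat v)\sqsubseteq\hat u$, which fails in the second preferred ranking.

## 5 The complexity of minimal entailment

For $\mathcal{ALC}$, the complete closure stays within the ExpTime bound known for the MP-closure. The two closures differ in complexity on *role-free* inputs, where no role occurs in the knowledge base or in the query, unless $\mathrm{PSpace}=\Pi^p_2$.

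**Theorem 3.** *For regular knowledge bases, deciding $K\models^{min}\mathbf T(B)\sqsubseteq D$ is ExpTime-complete, and it is PSpace-complete on role-free inputs. Both lower bounds hold with separated aspects. On role-free inputs, the MP-closure is in $\Pi^p_2$.*

*Proof.* **ExpTime.** The sets $\Omega$, $\Omega(B)$ and $\Omega(B\sqcap\neg D)$ are computed by at most $3^{n+1}$ entailment tests of polynomial size. The layerings and their comparison take $2^{O(n\log n)}$ further operations.

For hardness, let $K$ have no typicality inclusions. By Theorem 2, $K\models^{min}\mathbf T(C)\sqsubseteq\bot$ iff $C$ is unsatisfiable with respect to $K$. This problem is ExpTime-hard [19]. The TBox can be assumed satisfiable, by relativizing it and $C$ to a fresh concept name.

**Role-free upper bounds.** A role-free ranked countermodel can be cut down to the named individuals, an element falsifying the query, and one minimal instance of each nonempty antecedent. So the entailment tests we use are in coNP.

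To refute a query in the MP-closure, compute the ranks with an NP oracle and guess $S$. Then use the oracle to check that $S$ is compatible, that no compatible set is preferred to it, and that it does not support the query. This gives the $\Pi^p_2$ bound.

For $\models^{min}$ we cannot store a ranking, so we represent it by its values on the antecedents. Given $t:J\to\{0,\dots,3^n\}$, let
$$\beta_t(p)=\max\big(\{0\}\cup\{t_i:i\in P_p\}\cup\{t_i+1:i\in V_p\}\big).$$
If $\lhd_t$ is acyclic, let
$$\mu_t(q)=\max\{\beta_t(p_0)+\ell:\ p_0\lhd_t\dots\lhd_t p_\ell=q,\ \ell\ge0\}.$$
Call $t$ *good* if $\lhd_t$ is acyclic and $\mu_t(C_i)=t_i$ for all $i\in J$. In that case $\mu_t$ is admissible.

Conversely, let $\lambda$ be a minimal ranking and put $t_i=\lambda(C_i)<3^n$. By (R1) and (R2), $\lhd_t$ is acyclic and $\mu_t\le\lambda$. Hence $t_i\le\mu_t(C_i)\le\lambda(C_i)=t_i$. So $t$ is good, and $\mu_t=\lambda$ by minimality. The preferred rankings are therefore the pointwise minimal ones among the $\mu_t$ with $t$ good.

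A cycle of $\lhd_t$, or a chain witnessing $\mu_t(q)\ge r$, can be guessed one profile at a time with a binary counter. By Savitch's theorem, acyclicity can be tested and $\mu_t(q)$ computed in polynomial space. The remaining quantifiers in Definition 6 and in the definition of goodness range over vectors and profiles of polynomial size. So the problem is in PSpace.

**PSpace-hardness.** For a Boolean formula $\varphi(v_1,\dots,v_m)$, with $m\ge2$ even and truth values $0,1$, let
$$\mathit{val}(\varphi)=\max_{v_1}\sum_{v_2}\cdots\max_{v_{m-1}}\sum_{v_m}\varphi(v_1,\dots,v_m).$$
Deciding whether $\mathit{val}(\varphi)>2^{m/2-1}$ is Papadimitriou's stochastic satisfiability problem, which is PSpace-complete [17]. The threshold equals $\mathit{val}(\psi)$ for the formula $\psi(v_1,\dots,v_m)=v_2$. We will turn both values into heights.

Take concept names $X_h,Y_h$ for $0\le h\le m$. Put $L_h=X_h\sqcup Y_h$ and $L_{-1}=\top$. The typicality inclusions are
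$$\mathbf T(L_{h-1})\sqsubseteq\neg X_h,\qquad \mathbf T(L_{h-1})\sqsubseteq\neg Y_h\qquad(0\le h\le m).$$
Their aspects are separated. We write a truth assignment to these names as a word, from position $m$ down to position $0$, over the letters
$$\mathsf e=\emptyset,\qquad\mathsf a=\{X\},\qquad\mathsf b=\{Y\},\qquad\mathsf c=\{X,Y\}.$$

The *code* $\bar\sigma$ of an assignment $\sigma$ to $v_1,\dots,v_m$ is a word of length $m$. Its $j$-th letter is $\mathsf a$ if $\sigma(v_j)=0$. If $\sigma(v_j)=1$, it is $\mathsf b$ for odd $j$ and $\mathsf c$ for even $j$. The *allowed* words are:

- the words $\mathsf e^{m+1-h}\mathsf a^h$, for $0\le h\le m$;
- the words $\mathsf a\bar\sigma$ with $\sigma\models\varphi$, and $\mathsf b\bar\sigma$ with $\sigma\models\psi$;
- the words $\mathsf a\mathsf c^m$ and $\mathsf b\mathsf c^m$.

In a code, the value of $v_j$ is that of $Y_{m-j}$. So a Boolean concept $G$ of polynomial size defines the allowed words. We add the strict inclusion $\top\sqsubseteq G$.

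Ranking the allowed words by their number of letters other than $\mathsf e$ gives a ranked model. An allowed word violates exactly the inclusions corresponding to its true names. We can therefore identify $\Omega$ with the set of allowed words.

By Lemma 2 and induction, $\mathit{rank}(L_{h-1})=h$ for $0\le h\le m$. Indeed, $\mathsf e^{m+1-h}\mathsf a^h$ is in $L_{h-1}$ and has $z$-value $h$, while for $h\ge1$ every word in $L_{h-1}$ violates an inclusion of rank $h-1$. So Proposition 3 applies. Moreover, $p\lhd_\rho q$ holds exactly when, at the leftmost position where the two words differ, the letter of $p$ is a proper subset of that of $q$.

The largest chain of codes of assignments satisfying $\varphi$ has $\mathit{val}(\varphi)$ elements. To see this, consider the codes with a given prefix, and argue by induction on the number of remaining letters. If the next variable has odd index, the letters $\mathsf a$ and $\mathsf b$ are incomparable. A chain then uses only one continuation, and we obtain a maximum. If it has even index, then $\mathsf a\subsetneq\mathsf c$. Chains in the two continuations then concatenate, and we obtain a sum. The same argument applies to $\psi$.

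The $m+1$ words beginning with $\mathsf e$ form a chain below all the others. Words beginning with $\mathsf a$ are incomparable with words beginning with $\mathsf b$. Since no code begins with $\mathsf c$, the words $\mathsf a\mathsf c^m$ and $\mathsf b\mathsf c^m$ are the greatest in their respective groups. Hence
$$\mathit{ht}(\mathsf a\mathsf c^m)=m+1+\mathit{val}(\varphi),\qquad \mathit{ht}(\mathsf b\mathsf c^m)=m+1+2^{m/2-1}.$$
These are the only allowed words satisfying $X_{m-1}\sqcap Y_{m-1}$, and only the second satisfies $Y_m$. Therefore
$$K\models^{min}\mathbf T(X_{m-1}\sqcap Y_{m-1})\sqsubseteq Y_m\quad\text{iff}\quad\mathit{val}(\varphi)>2^{m/2-1}.\qquad∎$$

Consequently, unless the polynomial hierarchy equals PSpace, no closure whose role-free fragment lies in that hierarchy is sound and complete for $\models^{min}$. Since the preferred ranking in the reduction is $\mathit{ht}$, the proof also shows that the rational extension of the MP-closure is PSpace-hard.

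## 6 Shared aspects

When two inclusions have the same aspect, a two-level relation does not record which of them is violated. As a result, Theorem 3 and Proposition 2 of [7], the soundness of the rational closure and of the MP-closure, need a hypothesis such as separation.

*Example 3.* Let $K$ consist of $\mathit{Penguin}\sqsubseteq\mathit{Bird}\sqcap\neg\mathit{Fly}$ and
$$\mathbf T(\mathit{Bird})\sqsubseteq\mathit{Fly},\qquad\mathbf T(\mathit{Bird})\sqsubseteq\mathit{Feathers},\qquad\mathbf T(\mathit{Penguin})\sqsubseteq\mathit{Feathers}.$$
Let $\lambda(p)$ be the number of distinct aspects violated by $p$. Then $\lambda(\mathit{Bird})=0$ and $\lambda(\mathit{Penguin})=1$, and (R1) holds. Two profiles with incomparable sets of violated aspects violate only inclusions about birds, so they are unrelated by $\lhd_\lambda$. Hence (R2) holds too, and $K$ is regular.

Every admissible ranking increases strictly along proper inclusions of the sets of violated aspects. So $\lambda$ is the only preferred ranking. All instances of $B=\mathit{Bird}\sqcap\neg\mathit{Fly}\sqcap\neg\mathit{Feathers}$ have value $2$, and therefore
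$$K\not\models^{min}\mathbf T(B)\sqsubseteq\neg\mathit{Penguin}.$$
However, $\mathit{rank}(B)=1$ and $E_1\models\mathbf T(\top)\sqsubseteq\neg B\sqcup\neg\mathit{Penguin}$. So the query is in the rational closure and follows from the MP-closure. □

Sharing can also destroy regularity.

*Example 4.* Let $K$ contain $\mathit{Jet}\sqsubseteq\mathit{Penguin}$, $\mathit{Penguin}\sqsubseteq\mathit{Bird}$ and, as $d_1,\dots,d_4$,
$$\mathbf T(\mathit{Bird})\sqsubseteq\mathit{Fly},\quad\mathbf T(\mathit{Bird})\sqsubseteq\mathit{Sing},\quad\mathbf T(\mathit{Penguin})\sqsubseteq\neg\mathit{Fly},\quad\mathbf T(\mathit{Jet})\sqsubseteq\mathit{Fly}.$$
Condition (R1) forces $\lambda(\mathit{Bird})<\lambda(\mathit{Penguin})<\lambda(\mathit{Jet})$. There are profiles with $V_p=\{1,2\}$, $V_q=\{3\}$ and $V_s=\{1,4\}$. They form a cycle $p\lhd_\lambda q\lhd_\lambda s\lhd_\lambda p$, where the last step holds because $W(s,p)=\emptyset$ and $W(p,s)=\{2\}$. So no ranking is admissible. □

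In such cases the indexed relations are not fixed in advance, and must be minimized as well. We can still reduce the problem to finitely many finite structures. This is the only place where we use the infinite supply of concept names.

**Theorem 4.** *It is decidable, for an arbitrary knowledge base $K$ and arbitrary concepts $B,D$, whether $K\models^{min}\mathbf T(B)\sqsubseteq D$.*

*Proof.* A *type* is a consistent concept $\hat p\sqcap B'\sqcap D'$, with $B'\in\{B,\neg B\}$ and $D'\in\{D,\neg D\}$. The set $\Theta$ of types is finite and computable. In a canonical model each element has exactly one type. Each type has infinitely many instances, since it stays consistent under any assignment of truth values to finitely many fresh concept names.

Conditions (2), (3), (a), (4), the relation $\prec$ and the truth of the query involve only types and preference relations. We call *frame* a set whose elements carry types, with every type occurring, together with global and indexed preference relations satisfying these four conditions. A canonical S-enriched model is minimal if and only if its frame is.

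Let $v(x)$ be the vector of all the ranks of $x$, global and indexed, and let $s$ be its length. A set of *anchors* of a frame consists of a $<$-minimal and a $<_{A_i}$-minimal instance of $C_i$, for each $i\in J$. It has at most $2n$ elements.

We use the following *pullback*. Let $f$ be a type-preserving map into a frame $\mathcal F$, defined on a set $Y$ in which all types occur, and let its image contain a set of anchors. Compare the elements of $Y$, in each relation, as their images are compared. The anchors ensure (2) and (3), and they keep the antecedents in the same global order. So (a) and (4) are inherited, and $Y$ becomes a frame. In it, the vector of $y$ is coordinatewise at most $v(f(y))$. If the image of $f$ is finite, all ranks are smaller than its size.

*Step 1: a computable bound on the ranks in minimal frames.* Order the pairs (type, vector) by requiring equal types and comparing vectors coordinatewise. Let $[\cdot]_N$ replace every coordinate greater than $N$ by $N$. For a set $U$ of pairs, let $\nu_N(U)$ be the number of minimal elements of $[U]_N$.

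Let $\mathcal F$ be a minimal frame, let $U$ be its set of pairs, and suppose that
$$\nu_N(U)+2n\le N.\tag{$*$}$$
Let $Z$ consist of a set of anchors and one representative of each minimal element of $[U]_N$. Then $|Z|\le N$. Let $f$ fix $Z$ and send every other $x$ to an element of $Z$ whose truncated pair is at most that of $x$.

In the pullback along $f$, the vector of $x$ is at most $[v(f(x))]_N\le v(x)$. If some rank had decreased, the pullback would be $\prec\mathcal F$. So no rank has changed, and all ranks in $\mathcal F$ are less than $N$.

We now bound the least $N$ satisfying $(*)$. Call $U\subseteq\Theta\times\{0,\dots,N\}^s$ *wide at level $N$* if $\nu_{N'}(U)+2n>N'$ for all $1\le N'\le N$. Suppose that there were wide sets at every level. König's lemma would then give sets $U_N$, wide at level $N$, with $[U_{N+1}]_N=U_N$.

Let $U_\omega$ be the set of pairs in $\Theta\times(\mathbb N\cup\{\omega\})^s$ whose truncation at each $N$ lies in $U_N$. Choosing successive preimages shows that $[U_\omega]_N=U_N$. By Dickson's lemma, a finite product of well-orders has no infinite antichain, so $U_\omega$ has a finite number $c$ of minimal elements. Truncation is monotone, so $\nu_N(U_N)\le c$ for all $N$. This contradicts wideness once $N\ge c+2n$.

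An exhaustive search therefore finds a level $N^*$ with no wide sets. For a minimal frame, $[U]_{N^*}$ is not wide, so $(*)$ holds for some $N\le N^*$. Hence all its ranks are less than $N^*$.

*Step 2: a bound on multiplicities.* Let $\mathcal F$ have ranks less than $N^*$. Group its elements into finitely many *cells* according to their pairs. Obtain $\mathcal F^\circ$ by reducing each cell with more than $2n+2$ elements to exactly $2n+2$. Then $\mathcal F^\circ$ is a finite frame with the same vectors, and it agrees with $\mathcal F$ on the query. We claim that $\mathcal F$ is minimal if and only if $\mathcal F^\circ$ is.

By Definition 2, $\mathcal F'\prec\mathcal F$ says that one of the following holds in passing from $\mathcal F$ to $\mathcal F'$:

- no indexed rank increases, and some indexed rank decreases;
- no global rank increases and some global rank decreases, and in addition either no indexed rank increases or some indexed rank decreases.

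Each alternative imposes only upper bounds on the ranks in $\mathcal F'$, and needs at most two elements to witness the decreases.

Suppose that $\mathcal F'\prec\mathcal F$. Mark these witnesses and a set of anchors of $\mathcal F'$, at most $2n+2$ elements in all. Permutations within cells are automorphisms of $\mathcal F$, so we may assume that the marked elements lie in $\mathcal F^\circ$. The pullback of $\mathcal F'$ along the inclusion is then $\prec\mathcal F^\circ$.

Conversely, suppose that $\mathcal F'\prec\mathcal F^\circ$. Let $f$ fix the retained elements and send each discarded element to a retained one in its cell. The pullback of $\mathcal F'$ along $f$ is $\prec\mathcal F$. This proves the claim.

*Step 3: the procedure.* Consider the frames with ranks less than $N^*$ in which every cell has at most $2n+2$ elements and every type has a cell of exactly that size.

If $\mathcal F$ is the frame of a canonical model with ranks less than $N^*$, then $\mathcal F^\circ$ is of this form, since each type has an infinite cell. Conversely, every frame of this form arises in this way. To see this, embed it in the domain of any canonical ranked model, preserving types, and add the remaining elements of each type to a cell of that type of size $2n+2$.

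Up to isomorphism there are finitely many such frames, and the minimality of each can be checked by enumeration. By Steps 1 and 2, the query is minimally entailed if and only if it holds in all the minimal ones. ∎

## 7 Related Work

The multipreference semantics goes back to Gliozzi [12]. The S-enriched models, the MP-closure and the soundness theorem strengthened here are due to Giordano and Gliozzi [7]; a later version of the soundness result appears in [8]. In [9] the same authors characterize the MP-closure by bi-preference models, in which specificity comes from the rational closure and the global preference need not be modular. That result changes the semantics to match the closure, whereas Theorem 2 changes the closure to match the original semantics.

The closest later work is [10]. It reconstructs the MP-closure in propositional logic and defines its rational extension by the height transformation of Lehmann and Magidor [16]. It also relates the minimal fixed points of the underlying operator to Gliozzi's semantics. Proposition 3 gives a class of knowledge bases on which that rational extension agrees with $\models^{min}$. Example 1 shows that, for the semantics of Definition 2, no single ranking suffices in general.

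Haldimann and Beierle [13] characterize the MP-closure by System W [14]. Casini, Haldimann and Meyer [3] give semantics and algorithms for System W and lexicographic inference in DLs. In these approaches the priorities are computed before the preference relation is defined, so the circularity of condition (4) does not arise.

Several of our tools have precedents. Building a least ranking layer by layer is familiar from Pearl [18] and from Booth and Paris [2]. Quantification over priorities among defaults occurs in the conditional entailment of Geffner and Pearl [6]. Reasoning over several minimal ranked models is studied for Propositional Typicality Logic in [1]. Combining the lemmas of König and Dickson is a standard way to obtain computable bounds. For the complexity of the earlier propositional formalisms we refer to Eiter and Lukasiewicz [5].

## 8 Conclusions

We have given a closure which captures entailment in minimal canonical S-enriched models exactly, for all regular knowledge bases. On this class, the ExpTime bound of the MP-closure is retained for $\mathcal{ALC}$, and the role-free problem is PSpace-complete. The semantics can have $2^{\Theta(n\log n)}$ minimal rankings, and it does not satisfy Rational Monotonicity.

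For knowledge bases which are not regular we have proved decidability only, and the complexity remains open. It would also be of interest to determine the complexity of the CMP-closure for lightweight DLs.
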